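# How small can the ridge penalty be? A sharp threshold for the collapse of SGLD in CVaR minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabanis and Zhang minimize the CVaR of a portfolio by running stochastic gradient Langevin dynamics (SGLD) on softmax weights, with step size $\lambda$ and a small ridge penalty $\gamma$. We ask how small $\gamma$ may be relative to $\lambda$. Suppose that the losses are independent, with tails of order $x^{-\alpha}$, that the optimum is diversified, and that the inverse temperature is at least $1/\gamma$. We prove that the long-run portfolio converges to the optimum as $\lambda,\gamma\to0$ if and only if $\lambda^{\alpha-1}=o(\gamma\log^{\alpha}(1/\gamma))$. On the other side of the threshold the algorithm holds a single asset. For identically distributed assets it then *maximizes* CVaR, although its Gibbs target concentrates on the minimizer.

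The threshold follows from criteria for general tails. The sufficient one needs only a first moment and allows dependent assets. For two assets we find the limit law in the critical window. We also show that clipping the observations at level $1/\lambda$ removes the threshold.

## 1 Introduction

Let $X$ be the vector of losses of $N\ge2$ assets, let $q\in(0,1)$, and put $b=1/(1-q)$. By [4], the CVaR of a portfolio $p$ in the probability simplex $\mathcal P$ is
$$\mathrm{CVaR}(p)=\min_{v\in\mathbb R}U(v,p),\qquad U(v,p):=v+b\,\mathbb E[(\langle p,X\rangle-v)_+].$$
Sabanis and Zhang [1] write $p=g(w)$, where $g_j(w)=e^{w_j}/\sum_ie^{w_i}$, and consider the problem
$$\text{minimize}\quad U(v,g(w))+\gamma|\theta|^2,\qquad \theta=(v,w)\in\mathbb R^{N+1}.\tag{1}$$
They solve it with the SGLD algorithm
$$\theta_{n+1}=(1-2\gamma\lambda)\theta_n-\lambda G(\theta_n,X^{(n+1)})+\sqrt{2\lambda/\beta}\,\xi_{n+1}.\tag{2}$$
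The $X^{(n)}$ are copies of $X$, the $\xi_n$ are standard Gaussian vectors, and all are independent. With $p=g(w)$, the discontinuous updating function is
$$G_0(\theta,x)=1-b\mathbf 1_{\{\langle p,x\rangle\ge v\}},\qquad G_j(\theta,x)=b\,p_j(x_j-\langle p,x\rangle)\mathbf 1_{\{\langle p,x\rangle\ge v\}},\quad 1\le j\le N.\tag{3}$$

The penalty makes the dynamics dissipative. It also biases the solution, so one would like it to be tiny. The portfolio experiments in [1] use $\gamma=\beta^{-1}=10^{-8}$ and $\lambda=10^{-4}$.

Existing guarantees do not say whether $\gamma\ll\lambda$ is safe. The main theorem of [1] assumes fourth moments and $\lambda=O(\gamma)$. Remark 7 of [1] relaxes the restriction on $\lambda$, but the error constants diverge as $\gamma\to0$. Ding, Sabanis and Zhang [2] obtain a Wasserstein-2 bound of order $\lambda^{1/4}$ under second moments, with good dependence on $N$, again for $\lambda=O(\gamma)$. A tamed kinetic algorithm is applied to CVaR problems in [3]. We know of no necessary condition relating $\lambda$ and $\gamma$ in this problem.

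We find the condition that is both necessary and sufficient. The mechanism is as follows. One loss of order $\lambda^{-1}\log(1/\gamma)$ pushes the weight of an asset below $\gamma$. Its gradient is then negligible, and the penalty needs about $1/(\gamma\lambda)$ steps to bring the asset back. The outcome depends on how many such losses arrive in that time.

Both ingredients of this mechanism have precedents. Heavy-tailed noise moves gradient dynamics by single large jumps and favours wide basins [6, 7], and truncation changes this behaviour [8]; see also the tail laws in [9]. The slow escape from saturated softmax states is studied in [10]. A different way in which the invariant law of SGLD departs from its target appears in [5]. What is new here is the balance between the two effects, and a Lyapunov function that attains it for every $N$ and every position of the optimum. Its starting point, $\sum_jp_j^*/p_j$, comes from mirror descent with the logarithmic barrier, compare [12]. It also uses conservation of the sum of the logits, as do analyses of softmax bandit algorithms such as [11].

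Section 2 states the results. Sections 3 and 4 prove stability and collapse, respectively. Section 5 treats the loss distributions used in [1], and the Appendix contains the auxiliary proofs.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $e_1,\dots,e_N$ for the vertices of $\mathcal P$. We put $\mathbb E[Y;A]=\mathbb E[Y\mathbf 1_A]$ and $\mu(f)=\int f\,d\mu$. In a function of $\theta$, the letter $p$ means $g(w)$. Constants $C$ may change from line to line and never depend on $\lambda,\gamma,\beta$ or $\theta$.

## 2 Main results

The following two assumptions are in force throughout.

**Assumption 1.** $\mathbb E\|X\|<\infty$, and $X$ has a density that is positive on an open convex set and zero outside it.

**Assumption 2.** The parameters run through a sequence along which $\lambda\to0$, $\gamma\to0$ and $1/\gamma\le\beta<\infty$.

Limits and $o(1)$ terms refer to this sequence, and we discard finitely many of its terms when needed.

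**Remark 1.**

1. For each face $\mathcal P'$ of $\mathcal P$, the function $U$ has exactly one minimizer on $\mathbb R\times\mathcal P'$. Denote the global minimizer by $(v^*,p^*)$ and the minimum by $U^*$.
2. The chain (2) has a unique invariant law $\mu$. It has a first moment, and the law of $\theta_n$ converges to it in total variation.
3. Under the Gibbs measure of (1) at inverse temperature $\beta$, we have $p\to p^*$ in probability.

*Proof.* See Appendix A.1. ∎

We call the algorithm **consistent** if $p\to p^*$ in probability under $\mu$. Equivalently, $\lim_{n\to\infty}\mathbb E[\mathrm{CVaR}(g(w_n))]\to U^*$.

For $x\ge0$ and $c>0$, define
$$m(x)=\int_0^x\frac{dy}{e^{-y}+\gamma y},$$
$$\Theta(c)=\frac1\lambda\mathbb E\big[m(c\lambda\|X\|);\lambda\|X\|>1\big],\qquad \Theta_i(c)=\frac1\lambda\mathbb E\big[m(c\lambda X_i);\lambda X_i>1\big].$$
The equation $\dot y=-e^{-y}-\gamma y$ takes time $m(x)$ to close a logit gap of size $x$. Thus $\Theta$ measures the recovery time created per unit of running time.

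### 2.1 Stable case

**Theorem 1.** There is a constant $c_+$, depending only on $q$ and the law of $X$, such that $\Theta(c_+)\to0$ implies consistency.

The assets may be dependent, and $p^*$ may lie on the boundary of $\mathcal P$.

**Corollary 1.** The algorithm is consistent in each of the following cases.

1. $\mathbb E\|X\|^k<\infty$ for some $k>1$, and $\lambda^{k-1}=O(\gamma)$.
2. $\mathbb Ee^{t\|X\|}<\infty$ for some $t>0$.
3. Each observation $X$ in (2) is replaced by $X/\max\{1,\lambda\|X\|\}$.

The last two cases require no relation between $\lambda$ and $\gamma$. Under the fourth-moment assumption of [1], the first allows $\lambda=\gamma^{1/3}$.

### 2.2 Collapsing case

**Assumption 3.** The losses $X_1,\dots,X_N$ are independent.

**Theorem 2.** Let Assumption 3 hold. There is a constant $c_->0$, depending only on $q$ and the law of $X$, with the following properties for each $i$.

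1. If $0<p_i^*<1$ and the algorithm is consistent, then $\Theta_i(c_-)\to0$.
2. If $\Theta_i(c_-)\to\infty$, then $p_i(1-p_i)\to0$ in probability under $\mu$.

For power tails the difference between $c_-$ and $c_+$ does not matter.

**Assumption 4.** The function $\bar F(x)=P(\|X\|>x)$ is regularly varying with index $-\alpha<-1$, and the limits $\tau_i=\lim_{x\to\infty}P(X_i>x)/\bar F(x)$ exist.

Define
$$\vartheta=\frac{\bar F\big(\lambda^{-1}\log(1/\gamma)\big)}{\gamma\lambda}.$$

**Theorem 3.** Let Assumptions 3 and 4 hold.

1. Suppose that $\tau_i>0$ and $0<p_i^*<1$ for some $i$. Then the algorithm is consistent if and only if $\vartheta\to0$.
2. If $\vartheta\to\infty$, then $p_i(1-p_i)\to0$ in probability under $\mu$ for every $i$ with $\tau_i>0$.

All the portfolio experiments of [1] have two assets. In that case the transition has an explicit profile.

**Theorem 4.** Let Assumptions 3 and 4 hold, with $N=2$ and $0<p_1^*<1$. If $\vartheta\to\vartheta_0<\infty$, then the law of $p$ under $\mu$ converges to
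$$\frac{\delta_{p^*}+a_1\delta_{e_2}+a_2\delta_{e_1}}{1+a_1+a_2},\qquad a_i=\frac{\tau_i\vartheta_0}{2\alpha}\Big(\frac{2p_1^*p_2^*}{1-q}\Big)^{\alpha}.$$

Neither stability nor collapse requires the chain to have mixed.

**Proposition 1.** Fix $\theta_0$ and replace $\mu$ by $n^{-1}\sum_{k<n}\mathcal L(\theta_k)$, where $n$ varies with the parameters. Theorem 1 remains true if $\lambda n\to\infty$. Theorem 3(2) remains true if $n\bar F(\lambda^{-1}\log(1/\gamma))\to\infty$.

**Remark 2.** These results identify when the error vanishes. Unlike the bounds in [1, 2], they give no rates. We do not treat the regime $\beta\gamma\to0$, and we do not claim that the condition of Theorem 1 is necessary when $p^*$ excludes the assets with the heaviest tails.

## 3 Proofs of the main results: stable case

### 3.1 Further notation and auxiliary operators

Put $\varphi(\theta)=U(v,g(w))$ and
$$u_j(v,p)=b\,\mathbb E\big[(X_j-\langle p,X\rangle)\mathbf 1_{\{\langle p,X\rangle\ge v\}}\big].$$
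Then $|u_j|\le C_0:=2b\,\mathbb E\|X\|$ and $\langle p,u\rangle=0$. Moreover,
$$\nabla\varphi=\mathbb E[G(\theta,X)]=(\partial_vU,p_1u_1,\dots,p_Nu_N).$$
By dominated convergence, $\partial_vU$ and $u$ extend continuously to the compact space $[-\infty,\infty]\times\mathcal P$. We have $\partial_vU=1$ at $v=+\infty$ and $\partial_vU=1-b<0$ at $v=-\infty$. In particular, $\nabla\varphi$ is bounded and uniformly continuous. Joint convexity of $U$ gives
$$\langle p^*,u\rangle\le U^*-U(v,p)+(v-v^*)\partial_vU.\tag{4}$$

We split (2) into a gradient step and an Ornstein–Uhlenbeck step. With $\lambda'=\lambda/(1-2\gamma\lambda)\le2\lambda$, let
$$\mathcal G\psi(\theta)=\lambda^{-1}\mathbb E\big[\psi(\theta-\lambda'G(\theta,X))-\psi(\theta)\big],$$
$$\mathcal O\psi(\theta)=\lambda^{-1}\mathbb E\big[\psi\big((1-2\gamma\lambda)\theta+\sqrt{2\lambda/\beta}\,\xi\big)-\psi(\theta)\big].$$
Let $\mu'$ be the law of $\theta-\lambda'G(\theta,X)$ when $\theta\sim\mu$. Invariance gives, for Lipschitz $\psi$,
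$$\mu(\mathcal G\psi)+\mu'(\mathcal O\psi)=0.\tag{5}$$

Call $z=(z_0,\dots,z_N)$ **$R$-admissible** at $\theta$ if
$$|z_0|\le R,\qquad |z_j|\le Rp_j\quad(1\le j\le N),\qquad \sum_{j=1}^Nz_j=0.$$
By (3), the step $z=-\lambda'G(\theta,X)$ is $R$-admissible with $R=4b\lambda(1+\|X\|)$. Call an observation **large** if $\lambda\|X\|>1$, and **small** otherwise. For a large observation, $1\le R\le8b\lambda\|X\|$. Dominated convergence yields
$$\mathbb E[R^2;\text{small}]=o(\lambda),\qquad P(\text{large})\le\mathbb E[R;\text{large}]=o(\lambda).\tag{6}$$

Let $T$ solve $e^{-T}=\gamma T$, so that $T\sim\log(1/\gamma)$. Put $r(x)=\gamma xm'(x)$ for $x\ge0$, and $r(x)=0$ for $x<0$. For $x\ge0$,
$$\tfrac12\min\Big\{e^x,\frac1{\gamma x}\Big\}\le m'(x)\le\min\Big\{e^x,\frac1{\gamma x}\Big\}\le\frac1{\gamma T},\qquad e^{-x}m'(x)=1-r(x).\tag{7}$$
Differentiation shows that $\log m'$ and $r$ are 1-Lipschitz, and that $xr'(x)=(1+x)r(1-r)\le2/\gamma$. Also, $r\to0$ uniformly on bounded sets.

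Finally, let $\mathcal K$ be the class of $C^2$ functions $f$ on $\mathbb R^{N+1}$ for which $\nabla f$, $\nabla^2f$ and $\langle\nabla f(\theta),\theta\rangle-f(\theta)$ are bounded.

### 3.2 Preliminary estimates

**Lemma 1.**

1. $\mathcal K$ is a vector space containing the affine functions and the smooth functions of $p\in\mathcal P$. It is closed under $(f_1,f_2)\mapsto\log(e^{f_1}+e^{f_2})$. In particular, $\log p_j\in\mathcal K$.
2. For each $\delta>0$ there is $\tilde\varphi\in\mathcal K$ with $0\le\tilde\varphi\le\varphi-U^*+2$ and $\langle\nabla\tilde\varphi,\nabla\varphi\rangle\ge|\nabla\varphi|^2-\delta$.
3. For $f\in\mathcal K$ and $\chi\in C^2(\mathbb R)$,
$$\Big|\mathcal O(\chi\circ f)-\frac{\chi((1-2\gamma\lambda)f)-\chi(f)}{\lambda}\Big|\le C_f\,\gamma\sup(|\chi'|+|\chi''|).$$

*Proof.* See Appendix A.2. ∎

Call $(v,p)$ **critical** if $\partial_vU=0$ and $p_ju_j=0$ for all $j$. By convexity, such a point minimizes $U$ on the face given by the support of $p$. By Remark 1, there is at most one critical point with any given support.

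**Lemma 2.** Every limit point of the laws of $(v,p)$ under $\mu$, taken in $[-\infty,\infty]\times\mathcal P$, is carried by the critical points.

*Proof.* Take $\tilde\varphi$ from Lemma 1. Taylor's formula and (6) give $\mathcal G\tilde\varphi\le-|\nabla\varphi|^2+\delta+o(1)$, uniformly in $\theta$. Lemma 1(3) with $\chi(x)=x$ gives $\mathcal O\tilde\varphi\le o(1)$. By (5), $\limsup\mu(|\nabla\varphi|^2)\le\delta$. Since $\delta$ is arbitrary, the claim follows by continuity. ∎

Our remaining test functions are built from $m$. Fix $K\ge0$ and a smooth nondecreasing $\kappa$ that equals $0$ on $(-\infty,K]$ and $1$ on $[K+1,\infty)$. Fix a smooth $\omega:[0,1]\to(0,\infty)$ with $\omega(1)=1$. Set $\chi=0$ on $(-\infty,0]$, and
$$\chi(x)=\int_0^x\kappa(y)\,\omega(r(y))\,m'(y)\,dy,\qquad x\ge0.\tag{8}$$
Then $|\chi'|+|\chi''|\le Cm'$ on $[0,\infty)$. We take $\omega\equiv1$ except in the proof of Theorem 4.

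**Lemma 3.** For $f\in\mathcal K$ and $\chi$ as in (8),
$$\mu\big(\mathcal G(\chi\circ f)\big)=2\mu\big(r(f)\,\omega(r(f))\big)+o(1).$$

*Proof.* By (7), the error in Lemma 1(3) is $O(1/T)$. For $x>0$,
$$\frac{\chi(x)-\chi((1-2\gamma\lambda)x)}{\lambda}=\int_{(1-2\gamma\lambda)x}^x\kappa\,r\,\omega(r)\,\frac{dy}{\gamma\lambda y}.$$
The measure $dy/(\gamma\lambda y)$ has mass $2+o(1)$ on this interval. The function $r$ varies there by $O(\lambda)$, because $yr'(y)\le2/\gamma$. Also $(1-\kappa)r=o(1)$ uniformly. Hence
$$\mathcal O(\chi\circ f)=-2r(f)\,\omega(r(f))+o(1)$$
uniformly in $\theta$. The function $r(f)\omega(r(f))$ has a bounded Lipschitz constant, so its integrals under $\mu$ and $\mu'$ differ by $O(\lambda)$. Now use (5). ∎

The next lemma is the main construction. Near a face of $\mathcal P$, the drift that restores a missing asset is exponentially small, while the assets still held receive noise of ordinary size. We need a function whose response to that noise is as small as its drift.

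**Lemma 4.** There are $\Xi\in\mathcal K$, a bounded function $s>0$ with $\log s$ Lipschitz, and constants $K,c_0>0$ with the following properties.

1. $\Xi\ge\log\sum_jp_j^*/p_j\ge0$ and $s\ge e^{-\Xi}$.
2. $\langle\nabla\Xi,\nabla\varphi\rangle\ge c_0s$ on $\{\Xi\ge K\}$.
3. If $z$ is $R$-admissible at $\theta$ and $0\le t\le1$, then
$$|\langle\nabla\Xi(\theta),z\rangle|\le Cs(\theta)R,\qquad |\langle\nabla\Xi(\theta+tz)-\nabla\Xi(\theta),z\rangle|\le Cs(\theta)R^2e^{CR}.$$

*Proof.* The constants $\varepsilon>0$ and $B,M\ge1$ are chosen below. Put
$$\Lambda(h,p)=\sum_j\log(1+hp_j),$$
and define $\rho(p)$ by $\Lambda(\rho(p),p)=M$. The implicit function theorem shows that $\rho$ is smooth on $\mathcal P$. Since $\log(1+h)\le\Lambda(h,p)\le h$, we have $M\le\rho\le e^M$.

Take $\tilde\varphi$ from Lemma 1 with $\delta=e^{-M}$, and define
$$Q=\sum_j\frac{p_j^*}{p_j},\qquad \tilde Q=Q+\varepsilon\rho e^{\tilde\varphi},\qquad \Xi=\Lambda(B\tilde Q,p),\qquad s=\frac{e^{\tilde\varphi}}{\tilde Q}.$$
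By Lemma 1(1), both $\Xi$ and $\log s$ belong to $\mathcal K$. Also $s\le1/(\varepsilon M)$ and $\Xi\ge\log\tilde Q$. This proves (1).

*A derivative identity.* Let a dot denote differentiation in a direction $z$ with $\sum_{j\ge1}z_j=0$. Put $y_j=z_j/p_j$ and $\zeta=-\sum_{j\ge1}p_jz_j$, so that $\dot p_j/p_j=z_j+\zeta$. Then
$$\dot Q+\zeta Q=-\langle p^*,y\rangle.$$
For a positive function $h$, let $\sigma_j(h)=hp_j/(1+hp_j)$. Because the $z_j$ sum to zero,
$$\sum_j\sigma_j(h)z_j=-\sum_j(1-\sigma_j(h))z_j=-\frac1h\sum_j\sigma_j(h)y_j.$$
The derivative of $\Lambda(h,p)$ is therefore $h^{-1}\sum_j\sigma_j(h)(\dot h+\zeta h-y_j)$.

For $h=\rho$ this derivative vanishes, which gives
$$\dot\rho+\zeta\rho=\bar y:=\frac{\sum_j\sigma_j(\rho)y_j}{\sum_j\sigma_j(\rho)}.$$
For $h=B\tilde Q$ we then obtain
$$\dot\Xi=\frac1{\tilde Q}\sum_j\sigma_j(B\tilde Q)\Big[-\langle p^*,y\rangle+\varepsilon e^{\tilde\varphi}\big(\bar y+\rho\langle\nabla\tilde\varphi,z\rangle\big)-\frac{y_j}{B}\Big].\tag{9}$$
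Note that $\sum_j\sigma_j(h)\ge1/2$ whenever $h\ge1$.

*Proof of (3).* Formula (9) has the form
$$\dot\Xi=s\Big(A_0z_0+\sum_{j\ge1}A_j\frac{z_j}{p_j}\Big),$$
where the $A_j$ are bounded Lipschitz functions of $\theta$. An $R$-admissible vector has norm at most $2R$, and $\log s$ and $\log p_j$ are Lipschitz. Both estimates follow.

*Proof of (2).* Take $z=-\nabla\varphi$, so that $y=-u$. By the choice of $\tilde\varphi$, we have $\rho\langle\nabla\tilde\varphi,z\rangle\le1-M|\partial_vU|^2$. Each bracket in (9) is thus at most
$$D:=\langle p^*,u\rangle+\varepsilon e^{\tilde\varphi}\big(C_0+1-M|\partial_vU|^2\big)+C_0/B.$$

The set $\{Q\ge N+1\}$ is at positive distance from $p^*$. Hence $U-U^*\ge4\eta$ on it for some $\eta>0$. Choose $t_0>0$ so small that, on $\{|\partial_vU|\le t_0\}$, the variable $v$ is bounded and $|(v-v^*)\partial_vU|\le\eta$. On that set $e^{\tilde\varphi}\le E_0$, with $E_0$ independent of $M$. Put
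$$\varepsilon=\frac{\eta}{E_0(C_0+1)},\qquad B=\max\{1,C_0/\eta\}.$$

If $Q\ge N+1$ and $|\partial_vU|\le t_0$, then (4) gives $D\le-\eta\le-\eta e^{\tilde\varphi}/E_0$. If $|\partial_vU|>t_0$, then
$$D\le e^{\tilde\varphi}\big(2C_0+\varepsilon(C_0+1-Mt_0^2)\big)\le-e^{\tilde\varphi},$$
once $M$ is large enough. On the remaining set, $\Xi$ is bounded. Take $K$ larger than this bound. Then (9) proves (2). ∎

### 3.3 Proof of the stability results

**Proof of Theorem 1.** Use (8) with the constant $K$ from Lemma 4, and put $W=m'(\Xi)s$. For fixed parameters $W$ is bounded. By (7) and Lemma 4(1),
$$W+r(\Xi)\ge1,\qquad W\le C\ \text{ on }\{\Xi\le K+1\}.\tag{10}$$
Let $z=-\lambda'G(\theta,X)$, and consider $I=\chi(\Xi(\theta+z))-\chi(\Xi(\theta))$.

*Small observations.* Here $R\le C$. Lemma 4(3), the boundedness of $s$ and the Lipschitz continuity of $\log m'$ give
$$I=\chi'(\Xi)\langle\nabla\Xi,z\rangle+O(WR^2).$$
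The linear term is $O(WR)$ for every observation, and $\mathbb Ez=-\lambda'\nabla\varphi$. By (6) and Lemma 4(2),
$$\lambda^{-1}\mathbb E[I;\text{small}]\le-c_0W\mathbf 1_{\{\Xi\ge K+1\}}+o(1)W.\tag{11}$$

*Large observations.* Integrate along the segment from $\theta$ to $\theta+z$ and use Lemma 4(3). For a suitable constant $C_1\ge1$, writing $x=C_1R$, we obtain
$$I\le CWe^{x},\qquad|\Xi(\theta+z)-\Xi(\theta)|\le x.$$
If $x\le T$, then (7) gives $e^x\le4m(x)$, so $I\le CWm(2x)$. If $x>T$, we use the fact that $\min\{e^y,1/(\gamma y)\}$ decreases beyond $T$:
$$I\le\sup_{a\ge0}\int_a^{a+x}m'(y)\,dy\le\int_0^{T+x}\min\Big\{e^y,\frac1{\gamma y}\Big\}dy\le2m(2x).$$
With $c_+=16bC_1$, the two cases give
$$\lambda^{-1}\mathbb E[I;\text{large}]\le C(1+W)\Theta(c_+).\tag{12}$$

*Conclusion.* Suppose that $\Theta(c_+)\to0$. Lemma 3, (11) and (12) yield
$$c_0\,\mu\big(W\mathbf 1_{\{\Xi\ge K+1\}}\big)+2\mu(r(\Xi))\le o(1)\,(1+\mu(W)).$$
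By the second part of (10), both terms on the left tend to zero. By the first part, $\mu(\Xi\ge K+1)\to0$.

Every limit law is therefore carried by critical points with $p_j\ge e^{-K-1}p_j^*$ for all $j$. At such a point, $u_j=0$ whenever $p_j^*>0$. Inequality (4) gives $U\le U^*$, so the point is $(v^*,p^*)$. ∎

**Proof of Corollary 1.** In case (1), the bound $m(x)\le x/(\gamma T)$ gives
$$\Theta(c)\le\frac{c\lambda^{k-1}\mathbb E\|X\|^k}{\gamma T}\to0.$$
In case (2), the bound $m(x)\le e^x$ gives $\Theta(c)\le\mathbb E[\|X\|e^{c\lambda\|X\|};\|X\|>1/\lambda]\to0$.

In case (3), only the large observations are changed, and their steps remain $R$-admissible. Thus Remark 1(2), Lemmas 2 and 3, and (11) still hold. These steps are now also $8b$-admissible. Hence (12) holds with $\lambda^{-1}P(\text{large})=o(1)$ in place of $\Theta(c_+)$, and the same conclusion follows. ∎

## 4 Proofs of the main results: collapsing case

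### 4.1 Preliminary estimates

Choose $\delta>0$ and $v_0$ such that, at every critical point, $|v|<v_0$ and all nonzero weights are at least $2\delta$. For $A\subseteq\{1,\dots,N\}$, let
$$E_A=\{|v|\le v_0,\ \ p_j\ge\delta\text{ for }j\in A,\ \ p_j\le\delta/2\text{ for }j\notin A\}.$$
This is a neighbourhood of the critical point with support $A$, if there is one. Put $c_-=\delta^2/4$.

**Lemma 5.** Let Assumption 3 hold. If $i\in A$ and $|A|\ge2$, then
$$\mu(E_A)\,\Theta_i(c_-)\le C\mu(p_i<\delta)+o(1).$$

*Proof.* Let $S=A\setminus\{i\}$ and
$$f(\theta)=\frac1{|S|}\sum_{j\in S}w_j-\log\sum_{j\notin S}e^{w_j}.$$
Then $f\in\mathcal K$ and $\sum_{j\notin S}p_j\le e^{-f}$. Use (8) with $K=\log(1/\delta)$. We have $|f|\le K$ on $E_A$, and $f>K$ implies $p_i<\delta$.

We first bound the possible decrease of $\chi\circ f$. For an $R$-admissible step, $\sum_{j\in S}z_j=-\sum_{j\notin S}z_j$, and so
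$$|f(\theta+z)-f(\theta)|\le2R\sum_{j\notin S}p_j\le2Re^{-f(\theta)}.$$
Since $0\le\chi'(x)\le e^x$ and $\chi$ vanishes up to $K$, it follows that
$$\chi(f(\theta+z))-\chi(f(\theta))\ge-2R\,\mathbf 1_{\{f(\theta)>K\}}.\tag{13}$$

Now let $\theta\in E_A$, so that $\chi(f(\theta))=0$. Choose $x_0$ with $P(\max_{j\ne i}|X_j|\le x_0)\ge1/2$. Suppose that this event occurs and that $\lambda X_i>1$. For small $\lambda$, the indicator in (3) equals one. Therefore
$$z_j=\lambda'b\,p_ip_jX_i+O(\lambda)\quad(j\ne i),\qquad z_i\le O(\lambda).$$
It follows that
$$f(\theta+z)\ge f(\theta)+\min_{j\in S}z_j-\max_{j\notin S}z_j\ge2c_-\lambda X_i-C.\tag{14}$$
Since $\chi\ge m-e^{K+1}$ on $[0,\infty)$, this gives $\chi(f(\theta+z))\ge m(c_-\lambda X_i)-C$. By independence, (6) and (13),
$$\mathcal G(\chi\circ f)\ge\tfrac12\Theta_i(c_-)\mathbf 1_{E_A}-C\mathbf 1_{\{f>K\}}-o(1).$$
Apply Lemma 3, using $r(f)\le\mathbf 1_{\{f>K\}}+o(1)$. ∎

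**Lemma 6.** Let Assumption 4 hold, and let $\chi$ be either $m$ or a function of the form (8). Let $Y$, which may depend on the parameters, satisfy $0\le Y\le C\|X\|\mathbf 1_{\{\lambda\|X\|>1\}}$ and
$$\frac{P(\lambda Y>Tx)}{\bar F(T/\lambda)}\to\ell x^{-\alpha}\quad\text{for every }x>1.$$
Then $\lambda^{-1}\mathbb E[\chi(\lambda Y)]=(\ell/\alpha+o(1))\vartheta$. In particular,
$$\Theta(c)=\Big(\frac{c^\alpha}\alpha+o(1)\Big)\vartheta,\qquad\Theta_i(c)=\Big(\frac{\tau_ic^\alpha}\alpha+o(1)\Big)\vartheta.\tag{15}$$

*Proof.* See Appendix A.2. ∎

### 4.2 Proof of the collapse results

**Proof of Theorem 2.** For (1), let $A$ be the support of $p^*$. Consistency and Lemma 2 give $\mu(E_A)\to1$ and $\mu(p_i<\delta)\to0$. Lemma 5 then gives $\Theta_i(c_-)\to0$.

For (2), Lemma 5 gives $\mu(E_A)\to0$ whenever $i\in A$ and $|A|\ge2$. By Lemma 2, every limit law is carried by points with $p_i\in\{0,1\}$. ∎

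**Proof of Theorem 3.** Combine Theorems 1 and 2 with (15). ∎

**Proof of Theorem 4.** There are three critical points, with portfolios $p^*$, $e_1$ and $e_2$. At the last one $u_2=0$, so (4) shows that $k:=-u_1>0$ there. Put $f=w_2-w_1$, and use (8) with
$$K>|\log(p_2^*/p_1^*)|,\qquad\omega(r)=\frac1{k(1-r)+r}.$$
The gradient step changes $f$ by
$$\Delta=2\lambda'b\,p_1p_2(X_1-X_2)\mathbf 1_{\{\langle p,X\rangle\ge v\}}.$$
We have $\mathbb E\Delta=2\lambda'p_1u_1$ and $|\Delta|\le2Re^{-|f|}$. Apply Taylor's formula to the small observations, and use (6), (7) and $p_1=e^{-f}p_2$. Writing $r=r(f)$, we obtain, uniformly in $\theta$,
$$\mathcal G(\chi\circ f)-2r\omega(r)=2\omega(r)\big[\kappa(f)(1-r)p_2u_1-r\big]+J(\theta)+o(1),\tag{16}$$
where $J(\theta)=\lambda^{-1}\mathbb E[\chi(f+\Delta)-\chi(f);\text{large}]$.

We evaluate (16) along states for which $(v,p)$ converges to a critical point. The first term on the right is uniformly bounded. By the choice of $\omega$, it tends to $-2$ at $e_2$. It tends to $0$ at the other two points.

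*The term $J$ at the vertices.* If $|\Delta|\le1$, then $|\chi(f+\Delta)-\chi(f)|\le Ce^{f}|\Delta|\le CR$. If $|\Delta|>1$, then $2Re^{-|f|}>1$, and hence
$$|f|+|\Delta|\le2(1+|f|)e^{-|f|}R.$$
Using $0\le\chi\le Cm$, we get
$$|J(\theta)|\le o(1)+C\,\Theta\big(16b(1+|f|)e^{-|f|}\big).$$
By (15) and the monotonicity of $\Theta(c)$ in $c$, the term $J$ is uniformly bounded and tends to zero at both vertices.

*The term $J$ at the optimum.* Let $(v,p)\to(v^*,p^*)$, so that eventually $\chi(f)=0$. Consider the event
$$\{X_1-X_2>x,\ \langle p,X\rangle\ge v\}.$$
Fix $\eta\in(0,1)$. For large $x$, the event contains $\{X_1>(1+\eta)x,\ |X_2|\le\sqrt x\}$. It is contained in
$$\{X_1>(1-\eta)x\}\cup\{X_2<-\eta x,\ X_1>p_2x+v\}.$$
By independence, the last set has probability $o(\bar F(x))$. The event therefore has probability $(\tau_1+o(1))\bar F(x)$ as $x\to\infty$. Lemma 6 applies with $\lambda Y=(f+\Delta)_+\mathbf 1_{\text{large}}$ and $\ell=\tau_1(2bp_1^*p_2^*)^\alpha$. It gives $J\to2a_1$.

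By Lemma 3, the $\mu$-integral of (16) tends to zero. By Lemma 2, every limit law $\nu$ of $p$ thus satisfies
$$-2\nu(\{e_2\})+2a_1\nu(\{p^*\})=0.$$
Exchanging the assets gives $\nu(\{e_1\})=a_2\nu(\{p^*\})$. The three masses sum to one, which determines $\nu$. ∎

**Proof of Proposition 1.** For the averaged law, the right side of (5) becomes
$$\frac{\mathbb E[\psi(\theta_n)]-\psi(\theta_0)}{\lambda n}.$$
Lemma 2 and Theorem 1 use only that this quantity is at least $-o(1)$. That holds when $\lambda n\to\infty$, because their test functions are nonnegative and uniformly bounded at $\theta_0$.

For the second statement, the hypothesis reads $\gamma\lambda n\vartheta\to\infty$. By (6), it implies $\lambda n\to\infty$, so Lemma 2 applies. In the proof of Lemma 5, multiply $\chi'(x)$ by a smooth cutoff of $x/T$ that equals one on $[0,2]$ and zero on $[3,\infty)$. Then $\chi\le C/\gamma$ and $\chi(2T)\ge1/(C\gamma)$. Lemma 1(3) and (7) give $\mathcal O(\chi\circ f)\ge-C$. Estimates (13) and (14) are unchanged, and yield
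$$\mu(E_A)\,\frac{P(c_-\lambda X_i>2T)}{\gamma\lambda}\le C+\frac C{\gamma\lambda n}.$$
Dividing by $\vartheta$ shows that $\mu(E_A)\to0$ when $\tau_i>0$. We conclude as in Theorem 2(2). ∎

## 5 Applications

### 5.1 Identically distributed Student assets

Let $X_1,\dots,X_N$ be independent Student variables with $\alpha>1$ degrees of freedom. By symmetry and uniqueness, $p^*$ is the equal-weight portfolio. By symmetry and convexity, every vertex maximizes CVaR.

Take $\gamma=\beta^{-1}=\lambda^a$ with $a>0$. Then $\vartheta$ is of order $\lambda^{\alpha-1-a}/\log^\alpha(1/\lambda)$. Theorem 3 gives
$$\lim_{\lambda\to0}\lim_{n\to\infty}\mathbb E[\mathrm{CVaR}(g(w_n))]=\begin{cases}\min_{\mathcal P}\mathrm{CVaR},&a\le\alpha-1,\\[2pt] \max_{\mathcal P}\mathrm{CVaR},&a>\alpha-1.\end{cases}$$
For $\alpha>4$, this example satisfies the distributional hypotheses of [1, Section 5.2.2] and the step restriction of [1, Remark 7]. There is no conflict with the bounds of [1], whose constants depend on $\gamma$ and $\beta$. The example shows that they cannot be made uniform as $\gamma=\beta^{-1}\to0$.

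### 5.2 Normal, logistic and lognormal assets

For normal and logistic losses, Corollary 1(2) allows $\gamma$ to vanish arbitrarily fast. For lognormal losses, Corollary 1(1) allows any power $\gamma=\lambda^a$.

Finite moments of all orders do not, however, exclude collapse. Suppose that the assets are independent and that $\mathbb Ee^{tX_i}=\infty$ for all $t>0$. As $\gamma\downarrow0$, we have $m(x)\uparrow e^x-1$, so $\Theta_i(c_-)\uparrow\infty$ for each fixed $\lambda$. By Theorem 2, there is a function $\gamma_0(\lambda)>0$ such that $\gamma\le\gamma_0(\lambda)$ forces $p_i(1-p_i)\to0$.

### 5.3 A two-asset portfolio

Table 3 of [1] includes the pair $X_1\sim N(1,4)$ and $X_2\sim t_{2.01}$, with $q=0.95$. The reported optimum is $p^*\approx(0.61,0.39)$, with CVaR $4.115$. The first asset alone has CVaR $5.12$.

Substituting $\lambda=10^{-4}$ and $\gamma=10^{-8}$ in Theorem 4 gives $a_1=0$ and $a_2\approx300$. This evaluates an asymptotic formula and is not a proved bound at those parameter values. It suggests that the invariant law places over 99% of its mass near the portfolio holding only the first asset. The loss needed to cause the collapse has probability about $10^{-9}$ per step, so runs of $10^6$ steps, as in [1], would rarely encounter it.

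## A Appendix

### A.1 Proof of the claims in Remark 1

(1) A minimizer exists because $U\to\infty$ as $|v|\to\infty$, uniformly in $p$. Let $(v,p)$ and $(v',p')$ be two minimizers on a face, and let $O$ be the open convex set in Assumption 1. Equality in the convexity inequality at their midpoint forces
$$(\langle p,x\rangle-v)(\langle p',x\rangle-v')\ge0\qquad\text{for all }x\in O.$$
The first factor changes sign in $O$, since $P(\langle p,X\rangle\ge v)=1-q$. The second factor therefore vanishes on an open piece of the zero set of the first, and is a multiple of it. Both $p$ and $p'$ sum to one, so the two minimizers coincide.

(2) We have $\mathbb E[|\theta_1|\mid\theta_0]\le(1-2\gamma\lambda)|\theta_0|+C$. For fixed parameters, the transition density is bounded below on products of compact sets. Harris' theorem [13, Chapter 15] states that such drift and minorization conditions give a unique invariant law, which integrates the drift function and attracts every starting point in total variation.

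(3) Fix $\eta>0$ and a ball $D$ on which $\varphi\le U^*+\eta$. Eventually $\gamma|\theta|^2\le\eta$ on $D$. Since $\beta\gamma\ge1$, the Gibbs probability of $\{\varphi\ge U^*+3\eta\}$ is at most
$$\frac{e^{-\beta\eta}}{\operatorname{vol}(D)}\int e^{-|\theta|^2}d\theta\to0.$$
The claim follows from uniqueness of the minimizer. ∎

### A.2 Auxiliary results

**Proof of Lemma 1.** (1) Linearity and the claim for affine functions are immediate. For a smooth function $h$ on $\mathcal P$,
$$\langle\nabla(h\circ g),w\rangle=\sum_j\partial_jh\;p_j\Big(\log p_j-\sum_ip_i\log p_i\Big)$$
is bounded. For $f=\log(e^{f_1}+e^{f_2})$, put $\pi_i=e^{f_i-f}$. Then
$$\langle\nabla f,\theta\rangle=\sum_i\pi_if_i+O(1)=f+\sum_i\pi_i\log\pi_i+O(1)=f+O(1).$$
In both cases the derivative bounds follow from the chain rule.

(2) The function
$$\langle\nabla\varphi,\theta\rangle-\varphi=\sum_jp_ju_j\log p_j-b\,\mathbb E\big[\langle p,X\rangle;\langle p,X\rangle\ge v\big]$$
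is bounded, and $\nabla\varphi$ is bounded and uniformly continuous. Convolve $\varphi-U^*+1$ with a smooth probability density supported in a sufficiently small ball. The result has all the required properties.

(3) The derivative of $t\mapsto f(t\theta)/t$ is bounded on $[1/2,1]$, uniformly in $\theta$. Hence
$$f((1-2\gamma\lambda)\theta)=(1-2\gamma\lambda)f(\theta)+O(\gamma\lambda).$$
By Taylor's formula, the centred Gaussian increment changes the expectation of $\chi\circ f$ by at most $C_f(\lambda/\beta)\sup(|\chi'|+|\chi''|)$. Finally, $1/\beta\le\gamma$. ∎

**Proof of Lemma 6.** Potter's bound [14, Theorem 1.5.6] states that, for all sufficiently large $x$ and $x'$,
$$\bar F(x')/\bar F(x)\le2\max\{(x'/x)^{-\alpha+1/2},(x'/x)^{-\alpha-1/2}\}.$$
Write $\mathbb E[\chi(\lambda Y)]=\int_0^\infty\chi'(y)P(\lambda Y>y)\,dy$, and note that $P(\lambda Y>y)\le\bar F(\max\{1,y/C\}/\lambda)$. The integral over $[0,T]$ is at most
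$$C\bar F(T/\lambda)\int_0^Te^y\Big(\frac T{\max\{1,y\}}\Big)^{\alpha+1}dy\le Ce^T\bar F(T/\lambda)=\frac{C\bar F(T/\lambda)}{\gamma T}.$$

On $(T,\infty)$, substitute $y=Tx$. The quantity $\gamma Tx\chi'(Tx)$ is bounded and tends to one for each $x>1$. By Potter's bound and dominated convergence, this part of the integral equals
$$\frac{\bar F(T/\lambda)}\gamma\Big(\int_1^\infty\ell x^{-\alpha-1}dx+o(1)\Big).$$
Since $T\sim\log(1/\gamma)$, we have $\bar F(T/\lambda)\sim\gamma\lambda\vartheta$. This proves the first claim. For (15), take $Y=c\|X\|\mathbf 1_{\{\lambda\|X\|>1\}}$ and $Y=cX_i\mathbf 1_{\{\lambda X_i>1\}}$. ∎
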